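# THE MINIMAX RATE OF CONDITIONAL MODE ESTIMATION WITH AN UNKNOWN FUNCTIONAL INDEX

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the conditional mode can be predicted in the single functional index model when the index is unknown. We assume that the index has bounded norm, that the conditional density is $\beta$-Hölder ($\beta\ge2$) jointly in the index and the response, and that its mode is nondegenerate. If the eigenvalues of the covariate are of order $l^{-a}$, and its law satisfies two anti-concentration conditions met by nondegenerate centered Gaussian curves, the minimax rate is $n^{-\gamma}$ with
$$\gamma=\min\Big\{\frac{\beta-1}{2\beta+2},\ \frac{\beta-1}{2\beta+1+2/a},\ \frac{a}{2a+2}\Big\}.$$
For each $a$, the two bounds differ by a factor $\log n$ at no more than one value of $\beta$. The first exponent is that of a known index, and the third is that of functional linear prediction. The second is a new regime, slower than both when $a<2$ and $\beta<2+3a/2$. The upper bound uses only the eigenvalues and is attained by one estimator that knows neither $\beta$ nor the law of the covariate. For centered Gaussian curves and $2\le\beta<5$, the known-index rate is uniformly attainable if and only if the eigenvalues are $O(l^{-2})$, as for Brownian motion.

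**Keywords:** Conditional mode, Functional data, Single functional index model, Minimax rate, Adaptive estimation.

## 1. Introduction

Nonparametric prediction from a functional covariate converges slowly, because small balls in a function space carry very little probability (Ferraty and Vieu [13]). The single functional index model of Ferraty et al. [12] was proposed as a remedy. In this model the response depends on the curve $X$ only through one projection $\langle\theta,X\rangle$.

The conditional mode is a common predictor in this model; see Attaoui et al. [4] and Akkal et al. [2]. Our starting point is the paper of Bouanani and Mohammedi [7], who state a normal limit law for a $k$-nearest neighbors local linear estimator. Their norming is $(kh^3)^{1/2}$, where $h$ is the response bandwidth. With three derivatives, the usual balance of bias and variance makes it $n^{1/4}$, as for one real covariate. In these results $\theta$ is given. They leave open whether the dimension reduction survives when $\theta$ must be learned.

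More is known for the conditional mean. In fixed dimension, Gaïffas and Lecué [14] attain the one-dimensional rate with an unknown index; for pointwise lower bounds see Serdyukova [22]. For curves, Ait-Saïdi et al. [1] and Novo et al. [20] select the index from finite sets, and Chen et al. [10] obtain polynomial rates. Balasubramanian et al. [5] estimate the index of a Gaussian covariate at the rates of the functional linear model. Optimal rates for the mode without covariates are due to Romano [21] and Tsybakov [23]. We know of no published minimax rate for the conditional mode with an unknown functional index.

This work suggests that the rate should be the slower of the known-index rate and the functional linear rate (Cai and Yuan [9]). We show that this is false, and we find the correct rate under the conditions stated in the abstract. For example, take $\beta=3$ and all covariates with $\mathbb E\|X\|^2\le1$. Both benchmarks are then $n^{-1/4}$, but the minimax rate is $n^{-2/9}$. This is the exponent usually associated with two real covariates.

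The reason is as follows. A ripple in the conditional density, of height $h^\beta$ and width $h$, moves the mode by $h^{\beta-1}$ and carries information of order $nh^{2\beta+1}$. It may oscillate at scale $h$ along the index. To follow it, one must learn $\langle\theta,X\rangle$ to precision $h$, which involves $h^{-2/a}$ parameters. The link involves only $h^{-1}$. The index therefore dominates when the curves are rougher than Brownian motion.

Our estimator compares two candidate models separately at each response scale, and only where the modes of both lie. Estimation by pairwise comparisons follows Le Cam and Birgé; see Baraud et al. [6]. Multiscale localization at a mode appears in Arias-Castro et al. [3]. Adaptation by intersecting acceptance sets is the form of Lepski's method used by Goldenshluger and Nemirovski [15].

Section 2 defines the model and the estimator, and Section 3 lists the hypotheses. The results are in Section 4 and examples in Section 5. Section 6 proves the lemmas, and Section 7 concludes.

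## 2. Model and estimator

Let $(X_i,Y_i)$, $1\le i\le n$, with $n\ge3$, be independent copies of $(X,Y)\in\mathbb F\times\mathbb R$, where $\mathbb F$ is a separable Hilbert space. The new curve $X$ is independent of the sample. Fix a unit vector $e_1$ and put
$$\Theta=\{\theta\in\mathbb F:\langle\theta,e_1\rangle=1,\ \|\theta\|\le2\},\qquad S=[-1,1].$$
Given $X=x$, the response has density $g(\langle\theta,x\rangle,\cdot)$. Let $m_g(u)$ be the maximizer of $g(u,\cdot)$ on $S$. For $p=(\theta,g)$, the conditional mode is
$$\mu_p(x)=m_g(\langle\theta,x\rangle).$$
We write $\mathcal P(\beta,L)$ for the set of pairs with $\theta\in\Theta$ and with a link $g$ satisfying (H1) and (H2) below. Throughout, $2\le\beta\le\bar\beta$, where $\bar\beta$ is fixed and arbitrary.

Put $h_j=2^{-j}$. Take a compactly supported $C^1$ orthonormal wavelet basis $(\psi_{jk})_{j\ge0,k\in\mathbb Z}$ of $L^2(\mathbb R)$ [11]. Level $0$ consists of the scaling functions, and the other levels have $\lceil\bar\beta\rceil$ vanishing moments. At level $j$ the supports have length of order $h_j$ and bounded overlap, and
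$$\|\psi_{jk}\|_\infty\le Ch_j^{-1/2},\qquad\|\psi_{jk}'\|_\infty\le Ch_j^{-3/2}.$$

Fix a level $j$, an integer $R\ge1$ and a link $g$. Put $z_l=\lfloor m_g(lh_j)/h_j\rfloor$ for $l\in\mathbb Z$. Let $I_l$ be the set of $k$ for which the support of $\psi_{jk}$ meets $[(z_l-T)h_j,(z_l+T)h_j]$, where $T$ is a large constant. With $K(t)=(1-|t|)_+$, define
$$c_k^g(u)=\int g(u,y)\psi_{jk}(y)\,dy,\qquad w_k^g(u)=\sum_{|l|\le R/h_j}K\Big(\frac u{h_j}-l\Big)\mathbf 1\{k\in I_l\}.\tag{2.1}$$
The weights $w_k^g$ take values in $[0,1]$ and select the wavelets near the mode. For $p=(\theta,g)$ we write $c_k^p(x)=c_k^g(\langle\theta,x\rangle)$, and likewise $w_k^p(x)$. Two candidates are compared by the antisymmetric statistic
$$D_{jR}(p,q)=\frac1n\sum_{i=1}^n\sum_kw_k^p(X_i)w_k^q(X_i)\Big[\big(\psi_{jk}(Y_i)-c_k^p(X_i)\big)^2-\big(\psi_{jk}(Y_i)-c_k^q(X_i)\big)^2\Big].\tag{2.2}$$

Let $\widehat\Sigma=n^{-1}\sum_iX_i\otimes X_i$ and $\widehat H(\delta)=\log\det(I+\widehat\Sigma/\delta^2)$. Let $J(\beta)$ be the largest $j$ with $nh_j^{2\beta+2}\ge1$, and set
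$$\widehat\tau_{jR}(\beta)=\frac{R\,(nh_j^3)^{1/(2\beta-1)}}n+\inf_{\delta>0}\Big\{h_j^{2\beta-1}\delta^2+\frac{\widehat H(\delta)}n\Big\}.\tag{2.3}$$
A candidate $p$ is *accepted at $\beta'$* if $p\in\mathcal P(\beta',2L)$ and
$$D_{jR}(p,q)\le C_0\,\widehat\tau_{jR}(\beta')\quad\text{for all }q\in\mathcal P(\beta',2L),\ j\le J(\beta'),\ R\le n.$$
Consider the grid $\{2+i/\log n:i=0,1,\dots\}\cap[2,\bar\beta]$. Choose $\widehat p=(\widehat\theta,\widehat g)\in\mathcal P(2,2L)$ that is accepted on as long an initial segment of the grid as possible, and put
$$\widehat\mu=\mu_{\widehat p}.\tag{2.4}$$

The constants $T$ and $C_0$ are fixed in Lemmas 4.1 and 4.2. Only finitely many systems of weights occur, and for each of them (2.2) is continuous in the candidates. The suprema over $q$ are therefore countable suprema, and $\widehat p$ can be chosen universally measurable.

## 3. Hypotheses and notations

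**(H1)** On the regularity of the link. Each $g(u,\cdot)$ is a probability density. With $r=\lceil\beta\rceil-1$, the partial derivatives of $g$ of orders $0,\dots,r$ are bounded by $L$ on $\mathbb R^2$. Those of order $r$ satisfy
$$|\partial g(u,y)-\partial g(u',y')|\le L(|u-u'|+|y-y'|)^{\beta-r}.$$

**(H2)** On the mode. For a fixed $\kappa>0$, all $u\in\mathbb R$ and all $y\in S$,
$$g(u,m_g(u))-g(u,y)\ge\kappa\,(y-m_g(u))^2.$$

**(H3)** On the covariate. $\mathbb E\|X\|^2<\infty$.

Hypothesis (H3) is always in force. Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $\Sigma=\mathbb E(X\otimes X)$, and put
$$H(\delta)=\sum_l\log\Big(1+\frac{\lambda_l}{\delta^2}\Big),\qquad\phi(t)=\sup_{\langle\Sigma v,v\rangle=1}\mathbb P(|\langle v,X\rangle|\le t).$$
The next two hypotheses are used only where they are cited.

**(H4)** On the spectrum. For some $a\ge1$ and $A<\infty$, we have $\sum_{l\ge d}\lambda_l\le Ad^{1-a}$ for all $d\ge1$.

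**(H5)** On anti-concentration. (i) $\phi(t)<1$ for some $t>0$. (ii) $\langle e_1,X\rangle$ has a bounded density.

For $a>1$, (H4) amounts to $\lambda_l=O(l^{-a})$. For $a=1$ it only says that $\mathbb E\|X\|^2\le A$. Condition (H5)(i) is the small-ball condition of Mendelson [19]. Every centered Gaussian covariate has $\phi(t)\le t$.

In all lower bounds we assume $\kappa\le1/12$ and $L\ge L_0(\bar\beta)$, so that the class contains the links of Lemma 4.3. Unless otherwise indicated, $c$ and $C$ are positive constants depending only on $L$, $\kappa$, $\bar\beta$ and the wavelet basis. We write $P_n$ for the empirical mean and $P$ for the mean over a new observation.

A sequence $r_n$ is *attained* by estimators $\widetilde\mu$ if
$$\lim_{M\to\infty}\limsup_n\sup_{p\in\mathcal P(\beta,L)}\mathbb P_p\big(|\widetilde\mu(X)-\mu_p(X)|>Mr_n\big)=0.$$
It is a *lower bound* if, for some $M>0$,
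$$\liminf_n\inf_{\widetilde\mu}\sup_{p\in\mathcal P(\beta,L)}\mathbb P_p\big(|\widetilde\mu(X)-\mu_p(X)|>Mr_n\big)>0.$$
A sequence with both properties is the *minimax rate*. For a family of laws of $X$, the suprema also run over that family.

By (H1), $\mathcal P(\beta,L)\subset\mathcal P(2,L)$, and $\mathcal P(\beta,L)\subset\mathcal P(\beta',2L)$ for $2\le\beta'\le\beta$.

## 4. Main Results

Put
$$\gamma(\beta,a)=\min\Big\{\frac{\beta-1}{2\beta+2},\ \frac{\beta-1}{2\beta+1+2/a},\ \frac a{2a+2}\Big\}.$$
We call $(\beta,a)$ *critical* if $a\le2$ and $\beta=2+3a/2$.

**Theorem 4.1.**

*(i) Over the family of all laws satisfying (H4), the estimator (2.4) attains $n^{-\gamma(\beta,a)}$ if $(\beta,a)$ is not critical, and $n^{-\gamma(\beta,a)}\log n$ if it is.*

*(ii) For every fixed law satisfying (H5) and $\inf_ll^a\lambda_l>0$, the sequence $n^{-\gamma(\beta,a)}$ is a lower bound.*

*(iii) If $\mathbb F$ is infinite-dimensional, $n^{-\gamma(\beta,1)}$ is a lower bound over the family of laws with $\mathbb E\|X\|^2\le1$. For $\beta\ne7/2$, the minimax rate over this family is therefore $n^{-\min\{(\beta-1)/(2\beta+3),\,1/4\}}$.*

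This follows from two finite-sample results, each valid for every law of $X$ satisfying (H3). Define
$$\rho_n=n^{-\frac{\beta-1}{2\beta+2}}+\sum_{j\ge0}\min\Big\{h_j^{\beta-1},\ \inf_{\delta>0}\Big[h_j^{\beta-2}\delta+\Big(\frac{H(\delta)}{nh_j^3}\Big)^{1/2}\Big]\Big\}.\tag{4.1}$$

**Theorem 4.2.** *Let $p=(\theta,g)\in\mathcal P(\beta,L)$, let $R\ge1$ be an integer, and let $E_R$ be the event that $|\langle\theta,X\rangle|\le R$ and $|\langle\widehat\theta,X\rangle|\le R$. Then*
$$\mathbb E_p\big[(\widehat\mu(X)-\mu_p(X))^2\,\mathbf 1_{E_R}\big]\le CR\rho_n^2.\tag{4.2}$$
*Consequently, for every $M>0$,*
$$\mathbb P_p\big(|\widehat\mu(X)-\mu_p(X)|>M\rho_n\big)\le CR/M^2+8\lambda_1/R^2.\tag{4.3}$$

If $\|X\|\le R/2$, then (4.2) bounds the full mean squared error.

**Theorem 4.3.** *For each $t\in(0,1)$ there is $c_t>0$, depending only on $t$ and $\bar\beta$, with the following property. Let $0<h\le1$, and let $d\ge12/t$ be an integer with $\lambda_{d+1}>0$. Put*
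$$s_n(h,d)=\min\Big\{h^{\beta-1},\ h^{\beta-2}\lambda_{d+1}^{1/2},\ \Big(\frac d{nh^3}\Big)^{1/2}\Big\}.$$
*There is a link $g$ satisfying (H1) and (H2) such that every estimator $\widetilde\mu$, even one that knows $g$, satisfies*
$$\inf_{\theta\in\Theta}\mathbb P_{(\theta,g)}\big(|\widetilde\mu(X)-\mu_{(\theta,g)}(X)|\le c_t\,s_n(h,d)\big)\le(\phi(t)+3t)^{1/2}.$$

The first corollary identifies the covariates for which an unknown index costs nothing in rate. It assumes no regularity of the spectrum.

**Corollary 4.1.** *Assume (H5)(i) and $\beta\ne5$. The known-index rate $n^{-(\beta-1)/(2\beta+2)}$ can be attained if and only if*
$$\lambda_l=O\big(l^{-\max\{2,(\beta-1)/2\}}\big).$$

**Corollary 4.2.** *Let $X$ be centered Gaussian with $\inf_ll^a\lambda_l>0$, and let $r_n=o(n^{-(\beta-1)/(2\beta+1+2/a)})$. Every sequence of estimators satisfies*
$$\inf_{p\in\mathcal P(\beta,L)}\mathbb P_p\big(|\widetilde\mu(X)-\mu_p(X)|\le r_n\big)\longrightarrow0.$$

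For such curves with $a<2$, confidence intervals of the known-index length thus have worst-case coverage tending to zero. This applies to intervals built on the estimator of [7], whatever rule selects $\theta$, $k$ and $h$.

The lemmas used in the following proofs are established in Section 6.

*Proof of Theorem 4.2.* Define the function of $x$
$$Q_{jR}(p,q)=\sum_kw_k^pw_k^q\,(c_k^p-c_k^q)^2.$$
Let $\tau_{jR}$ be (2.3) with $H$ in place of $\widehat H$.

**Lemma 4.1.** *The constant $T$ can be chosen so that the following holds for $2\le\beta'\le\bar\beta$ and $p,q\in\mathcal P(\beta',2L)$. First, $Q_{jR}(p,q)\le Ch_j^{2\beta'+1}$. Second, if the projections of $x$ on both indices lie in $[-R,R]$, then*
$$|\mu_p(x)-\mu_q(x)|\le C\sum_{j\ge0}h_j^{-3/2}\,Q_{jR}(p,q)(x)^{1/2}.$$

**Lemma 4.2.** *The constant $C_0$ can be chosen so that the following holds when the true parameter is $p\in\mathcal P(\beta,L)$. On an event $\Omega$ of probability at least $1-C/n$,*
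$$D_{jR}(p,q)\le-\tfrac12P_nQ_{jR}(p,q)+C_0\widehat\tau_{jR}(\beta'),\tag{4.4}$$
$$PQ_{jR}(p,q)\le2P_nQ_{jR}(p,q)+C\tau_{jR}(\beta'),\tag{4.5}$$
*for all grid points $\beta'\le\beta$, all $j\le J(\beta')$, all $R\le n$ and all $q\in\mathcal P(\beta',2L)$.*

The error is at most $2$ and $\rho_n^2\ge1/n$. We may therefore assume $R\le n$ and disregard $\Omega^c$. Let $\beta_n$ be the largest grid point not exceeding $\beta$.

On $\Omega$, (4.4) shows that $p$ is accepted at all grid points up to $\beta_n$. Hence $\widehat p$ is accepted at $\beta_n$. By antisymmetry and (4.4),
$$C_0\widehat\tau_{jR}(\beta_n)\ge D_{jR}(\widehat p,p)\ge\tfrac12P_nQ_{jR}(p,\widehat p)-C_0\widehat\tau_{jR}(\beta_n).$$
With (4.5), this gives $PQ_{jR}(p,\widehat p)\le C(\widehat\tau_{jR}(\beta_n)+\tau_{jR}(\beta_n))$ for $j\le J(\beta_n)$.

Concavity of $\log\det$ gives $\mathbb E\widehat H(\delta)\le H(\delta)$, so $\mathbb E\widehat\tau_{jR}\le\tau_{jR}$. For $j\le J(\beta)$ we have $h_j\ge1/n$. Since $\beta-\beta_n\le1/\log n$, replacing $\beta_n$ by $\beta$ changes our bounds by constant factors only. Using the first part of Lemma 4.1 as well, we obtain
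$$\mathbb E\big[Q_{jR}(p,\widehat p)(X)\,\mathbf 1_\Omega\big]\le C\min\{h_j^{2\beta+1},\tau_{jR}(\beta)\},\qquad j\le J(\beta).$$

Now apply the second part of Lemma 4.1 and Minkowski's inequality. The levels $j>J(\beta)$ contribute at most $C\sum_{j>J(\beta)}h_j^{\beta_n-1}\le Cn^{-(\beta-1)/(2\beta+2)}$. The first term of $\tau_{jR}$ contributes at most
$$C\sqrt R\sum_{j\le J(\beta)}(nh_j^3)^{-\frac{\beta-1}{2\beta-1}}\le C\sqrt R\;n^{-\frac{\beta-1}{2\beta+2}}.$$
The rest is at most a constant times the series in (4.1). This proves (4.2). Chebyshev's inequality gives $\mathbb P(E_R^c)\le8\lambda_1/R^2$, and (4.3) follows. □

*Proof of Theorem 4.3.* Fix a smooth compactly supported density $g_0$ equal to $1/3-y^2/6$ on $S$. Fix a smooth odd function $\zeta$, supported in $[-1,1]$, with $\zeta(y)=y$ for $|y|\le1/2$. For $f:\mathbb R\to[-1,1]$ put
$$g_f(u,y)=g_0(y)+\varepsilon h^\beta f(u/h)\,\zeta(y/h).$$

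**Lemma 4.3.** *Suppose that $f$ and $\tilde f$ have derivatives up to order $\lceil\bar\beta\rceil$ bounded by $B$, and that $\varepsilon$ is small enough in terms of $B$ and $\bar\beta$. Then, for $0<h\le1$, the link $g_f$ satisfies (H1) and (H2), and*
$$m_{g_f}(u)=3\varepsilon h^{\beta-1}f(u/h).$$
*The Kullback–Leibler divergence between the laws of the sample under $(\theta,g_f)$ and $(\tilde\theta,g_{\tilde f})$ is at most*
$$12\|\zeta\|_2^2\;n\varepsilon^2h^{2\beta+1}\,\mathbb E\big[f(\langle\theta,X\rangle/h)-\tilde f(\langle\tilde\theta,X\rangle/h)\big]^2.\tag{4.6}$$

Averaging over a uniform phase shows that there is $\alpha$ for which $U=\langle e_1,X\rangle/h+\alpha$ satisfies $\mathbb P(|\sin U|<t)\le t$. We take $g=g_f$ with $f=\cos(\cdot+\alpha)$, and
$$\delta=\min\Big\{(t/2)^{3/2}h,\ \lambda_{d+1}^{1/2},\ \Big(\frac d{nh^{2\beta-1}}\Big)^{1/2}\Big\}.$$
The span of the first $d+1$ eigenvectors of $\Sigma$ contains a $d$-dimensional subspace orthogonal to $e_1$. Choose a basis $b_1,\dots,b_d$ of this subspace that is orthonormal for $\langle\Sigma\cdot,\cdot\rangle$. For $\omega\in\{-1,1\}^d$ put
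$$v_\omega=\delta d^{-1/2}\sum_l\omega_lb_l,\qquad\theta_\omega=e_1+v_\omega,\qquad\mu_\omega=\mu_{(\theta_\omega,g)}.$$
Then $\mathbb E\langle v_\omega,X\rangle^2=\delta^2$ and $\|v_\omega\|^2\le\delta^2/\lambda_{d+1}\le1$, so $\theta_\omega\in\Theta$.

Draw $\omega$ uniformly, draw the sample under $(\theta_\omega,g)$, and let $\omega'$ be a new draw from the posterior law of $\omega$. By data processing and (4.6) with $\tilde\theta=e_1$, the mutual information of $\omega$ and $\omega'$ is at most $12\|\zeta\|_2^2\varepsilon^2d$.

Two independent uniform sign vectors differ in at most $d/4$ places with probability at most $e^{-d/8}$. Fano's inequality states that $\nu_1(E)\log(1/\nu_0(E))\le\mathrm{KL}(\nu_1,\nu_0)+\log2$ for any laws $\nu_0,\nu_1$ and event $E$. For $\varepsilon$ small in terms of $t$, it gives
$$\mathbb P(\omega,\omega'\text{ differ in at most }d/4\text{ places})\le96\|\zeta\|_2^2\varepsilon^2+\frac{8\log2}d\le t.$$
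Outside this event, $\langle\Sigma(v_\omega-v_{\omega'}),v_\omega-v_{\omega'}\rangle>\delta^2$.

Write $s=\langle v_\omega,X\rangle/h$ and $s'=\langle v_{\omega'},X\rangle/h$. By Chebyshev's inequality, each of $|s|$ and $|s'|$ exceeds $t/2$ with probability at most $t/2$. Thus, with probability at least $1-\phi(t)-3t$,
$$|\sin U|\ge t,\qquad|s|,|s'|\le t/2,\qquad|s-s'|>t\delta/h.$$
In that case
$$|\mu_\omega(X)-\mu_{\omega'}(X)|=6\varepsilon h^{\beta-1}\Big|\sin\Big(U+\frac{s+s'}2\Big)\sin\frac{s-s'}2\Big|>2r,\qquad r=\tfrac38\varepsilon t^2h^{\beta-2}\delta.$$

Given the sample and $X$, the vectors $\omega$ and $\omega'$ are independent with the same law. Jensen's inequality therefore gives
$$\mathbb P(|\widetilde\mu(X)-\mu_\omega(X)|\le r)^2\le\mathbb P(|\mu_\omega(X)-\mu_{\omega'}(X)|\le2r)\le\phi(t)+3t.$$
Since $r\ge c_ts_n(h,d)$, the theorem follows. □

*Proof of Theorem 4.1.* Here constants may also depend on $\beta$, $a$ and the bounds assumed on the law of $X$. Put $h_*=n^{-1/(2\beta+1+2/a)}$.

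(i) Hypothesis (H4) implies $\lambda_l\le Cl^{-a}$. For $\delta\le1$ and $d=\lceil\delta^{-2/a}\rceil$,
$$H(\delta)\le\sum_{l\le d}\log\big(1+C(d/l)^a\big)+Ad^{1-a}\delta^{-2}\le C\delta^{-2/a}.$$
The terms of the series (4.1) with $h_j<h_*$ sum to at most $Ch_*^{\beta-1}$. For $h_j\ge h_*$, take $\delta=(nh_j^{2\beta-1})^{-a/(2a+2)}\le h_j$. The $j$th term is then at most
$$C\,n^{-\frac a{2a+2}}\;h_j^{\frac{2\beta-4-3a}{2a+2}}.$$
This bound is geometric in $j$. It equals $Cn^{-a/(2a+2)}$ at scale $1$ and $Ch_*^{\beta-1}$ at scale $h_*$. Hence $\rho_n\le Cn^{-\gamma(\beta,a)}$ if $2\beta\ne4+3a$. If $2\beta=4+3a$, the sum gains a factor $\log n$, which the first term of (4.1) absorbs when $a>2$. Now use (4.3), with $\lambda_1\le A$.

(ii) Since $\phi$ is nondecreasing, (H5)(i) provides $t$ with $\phi(t)+3t<1$. Apply Theorem 4.3 with
$$(h,d)=(h_*,\lceil h_*^{-2/a}\rceil)\qquad\text{and with}\qquad(h,d)=(1,\lceil n^{1/(a+1)}\rceil).\tag{4.7}$$
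These choices give $s_n\ge ch_*^{\beta-1}$ and $s_n\ge cn^{-a/(2a+2)}$ respectively. The remaining exponent comes from a classical argument.

**Lemma 4.4.** *Under (H5)(ii), $n^{-(\beta-1)/(2\beta+2)}$ is a lower bound, even when $\theta=e_1$ is known.*

(iii) Use (4.7) with $a=1$. For each choice, let $X$ be centered Gaussian with $\lambda_1=\dots=\lambda_{d+1}=1/(d+1)$ and all other eigenvalues zero. Theorem 4.3 gives the exponents $(\beta-1)/(2\beta+3)$ and $1/4$, whose minimum is $\gamma(\beta,1)$. □

*Proof of Corollary 4.1.* For $a=\max\{2,(\beta-1)/2\}$ we have $\gamma(\beta,a)=(\beta-1)/(2\beta+2)$, and the pair is critical only if $\beta=5$. Theorem 4.1(i) gives sufficiency.

For necessity, by Theorem 4.3 it is enough to make $n^{(\beta-1)/(2\beta+2)}s_n(h,d)$ tend to infinity along a subsequence. If the condition fails, one of two cases occurs along some sequence $d\to\infty$.

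- If $d^2\lambda_{d+1}\to\infty$, take $h=\lambda_{d+1}^{1/2}$ and $n=\lfloor dh^{-2\beta-1}\rfloor$. The product is of order $(dh)^{(\beta-1)/(2\beta+2)}\to\infty$.
- If $d^{\beta-1}\lambda_{d+1}^2\to\infty$, take $h=1$ and $n=\lfloor d/\lambda_{d+1}\rfloor$. The product is of order $(d^{\beta-1}\lambda_{d+1}^2)^{1/(2\beta+2)}\to\infty$. □

*Proof of Corollary 4.2.* Use Theorem 4.3 with the first choice in (4.7). Since $\phi(t)\le t$, the upper limit is at most $2\sqrt t$ for every $t\in(0,1)$. □

## 5. Examples

### 5.1. On the roughness of the curves

Fractional Brownian motion in $L^2[0,1]$ with Hurst exponent $s$ satisfies (H5) and has $\lambda_l\asymp l^{-(2s+1)}$ (Bronski [8]). Theorem 4.1 gives the following minimax exponents. Bold entries belong to the new regime.

| Covariate | $\beta=2$ | $\beta=3$ | $\beta=6$ |
|---|---|---|---|
| All laws with $\mathbb E\lVert X\rVert^2\le1$ | **1/7** | **2/9** | 1/4 |
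| Fractional Brownian motion, $s=1/4$ | **3/19** | **6/25** | 3/10 |
| Brownian motion | 1/6 | 1/4 | 1/3 |
| Known index, for comparison | 1/6 | 1/4 | 5/14 |

### 5.2. On covariates of growing dimension

Let $X$ be standard Gaussian in $\mathbb R^N$, with $N\to\infty$ and $N\le n$. Taking $\delta=n^{-1/2}$ in (4.1) shows that $\widehat\mu$ attains
$$n^{-\frac{\beta-1}{2\beta+2}}+\Big(\frac{N\log n}n\Big)^{\frac{\beta-1}{2\beta+1}}.$$
The same expression without the logarithm is a lower bound. This follows from Lemma 4.4 and from Theorem 4.3 with $d=N-1$ and $h=(d/n)^{1/(2\beta+1)}$.

For $\beta=3$, the rate $n^{-1/4}$ is therefore lost as soon as $N/n^{1/8}\to\infty$. Counting only a parametric error $(N/n)^{1/2}$ for the index would place this threshold at $n^{1/2}$.

## 6. Appendix

We first record two properties of a link $g$ from $\mathcal P(\beta',2L)$.

Add the inequalities (H2) at $u$ and $u'$, and write $m=m_g(u)$ and $m'=m_g(u')$. This gives
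$$2\kappa(m-m')^2\le\int_{m'}^m\big(\partial_yg(u,y)-\partial_yg(u',y)\big)\,dy\le2L|u-u'|\,|m-m'|.$$
Hence
$$|m_g(u)-m_g(u')|\le(L/\kappa)\,|u-u'|.\tag{6.1}$$

Next, let $r=\lceil\beta'\rceil-1$. Taylor's formula in $y$ and the vanishing moments give $|(c_k^g)^{(s)}|\le Ch_j^{\beta'-s+1/2}$ for $0\le s\le r$. At level $0$ this follows from boundedness alone. Also, $(c_k^g)^{(r)}$ is $(\beta'-r)$-Hölder with constant $Ch_j^{1/2}$. Consequently,
$$t\mapsto h_j^{-\beta'-1/2}\,c_k^g(h_jt)\quad\text{has }\beta'\text{-Hölder norm at most }C\text{ on }\mathbb R.\tag{6.2}$$

*Proof of Lemma 4.1.* At any $x$, only a bounded number of weights are nonzero. The first claim thus follows from (6.2).

Put $\Delta=|\mu_p(x)-\mu_q(x)|$. By (6.2), the wavelet series of both conditional densities converge uniformly. Adding the two inequalities (H2) gives
$$2\kappa\Delta^2\le\sum_{j\ge0}\sum_k\big(c_k^p(x)-c_k^q(x)\big)\big(\psi_{jk}(\mu_p(x))-\psi_{jk}(\mu_q(x))\big),$$
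where the coefficients in the inner sum are those of level $j$. Each inner sum has boundedly many nonzero terms. It is at most $Ch_j^2$, with $C$ independent of $T$. For a large constant $T_0$, the levels with $T_0h_j<\Delta$ therefore contribute at most $\kappa\Delta^2$.

Take $T=T_0+L/\kappa+1$, and consider a level with $T_0h_j\ge\Delta$. If the $k$th term is nonzero, the support of $\psi_{jk}$ contains a point within $T_0h_j$ of both modes. By (6.1) and (2.1), this forces $w_k^p(x)=w_k^q(x)=1$. The level thus contributes at most $Ch_j^{-3/2}\Delta\,Q_{jR}(p,q)(x)^{1/2}$. Summing and dividing by $\Delta$ proves the lemma. □

For Lemma 4.2 we need a uniform bound over links and indices. We chain over the links only and treat the index by contraction, in the spirit of Maurer [18]. This avoids a logarithmic loss at $a=1$.

Let $O_1,\dots,O_n$ be independent, not necessarily identically distributed, and let $\bar P$ be their average law. Let $X_i=X(O_i)$ be square integrable. Define $\bar H$ from $\bar\Sigma=\bar P(X\otimes X)$ as $H$ is defined from $\Sigma$. Let $V\ge0$ satisfy $\mathbb E[V(O_i)^2\mid X_i]\le1$, and fix $h>0$. For a function $\xi(u,o)$, let $\|\xi\|_*$ be the least number such that, for all $u$, $u'$ and $o$,
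$$|\xi(u,o)|\le\|\xi\|_*V(o),\qquad|\xi(u,o)-\xi(u',o)|\le\|\xi\|_*V(o)\,|u-u'|/h.$$
Write $\xi_\theta(o)=\xi(\langle\theta,X(o)\rangle,o)$.

**Lemma 6.1.** *Let $\Xi$ be a class with $\|\xi\|_*\le b$ for all $\xi\in\Xi$, where $bV\le B$. Suppose that for every $0<\eta\le b$ it contains an $\eta$-net of size at most $\exp\{M(b/\eta)^\nu\}$, where $0<\nu\le1$. Fix $\delta>0$, $0<\eta\le b$, $t\ge1$ and $\varrho>0$. Put*
$$\sigma^2=\eta^2+(b\delta/h)^2,\qquad M_\eta=M(b/\eta)^\nu,\qquad t'=t+M_\eta+\bar H(\delta).$$
*With probability at least $1-2e^{-t}$, for all $\xi\in\Xi$ and $\theta\in\Theta$,*
$$(P_n-\bar P)\xi_\theta\le\varrho\,\bar P\xi_\theta^2+C(\sigma^2+t'/n),$$
*where $C$ depends only on $B$ and $\varrho$.*

*Proof. Step 1: cells.* Let $\bar\lambda_1,\dots,\bar\lambda_d$ be the eigenvalues of $\bar\Sigma$ exceeding $\delta^2$, and let $\theta_l$ be the corresponding coordinates. The map $\theta\mapsto(\bar\lambda_l^{1/2}\theta_l)_{l\le d}$ sends $\Theta$ into the ellipsoid with semi-axes $2\bar\lambda_l^{1/2}$, which contains the ball of radius $2\delta$. By comparison of volumes, a maximal $4\delta$-separated subset of the image has at most $\prod_{l\le d}(2\bar\lambda_l^{1/2}/\delta)\le e^{\bar H(\delta)}$ points.

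Put $\|v\|_\delta^2=\|v\|^2+\langle\bar\Sigma v,v\rangle/\delta^2$. The set $\Theta$ has diameter at most $4$, and the other eigenvalues are at most $\delta^2$. Preimages of the separated points therefore form a $7$-net of $\Theta$ for $\|\cdot\|_\delta$.

Combine this net with an $\eta$-net of $\Xi$. We obtain at most $e^{t'-t}$ cells of the form $\{\|\xi-\xi^0\|_*\le\eta,\ \|\theta-\theta^0\|_\delta\le7\}$. Within a cell, $F=\xi_\theta-\xi^0_{\theta^0}$ satisfies $|F|\le2B$ and $\bar PF^2\le C\sigma^2$.

*Step 2: the mean supremum over a cell.* Let $\epsilon_i$ be independent random signs, write $V_i=V(O_i)$, and put
$$G=\mathbb E_\epsilon\sup_{\|v\|_\delta\le7}\sum_i\epsilon_iV_i\langle v,X_i\rangle.$$
The Cauchy–Schwarz inequality and $x/(1+x)\le\log(1+x)$ give
$$\mathbb EG\le7\Big(n\operatorname{tr}\big[\bar\Sigma(I+\bar\Sigma/\delta^2)^{-1}\big]\Big)^{1/2}\le7\delta\,(n\bar H(\delta))^{1/2}.$$

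For a fixed function $\chi(u,o)$, let $Z_\chi=\sup_\theta\sum_i\epsilon_i\chi_\theta(O_i)$, with $\theta$ ranging over the cell. The contraction principle [17, Theorem 4.12 and its proof] states that $\mathbb E\sup_s\sum_i\epsilon_i\varphi_i(s_i)\le\mathbb E\sup_s\sum_i\epsilon_iL_is_i$ when each $\varphi_i$ is $L_i$-Lipschitz. Thus $\mathbb E_\epsilon Z_\chi\le\|\chi\|_*G/h$. By the bounded differences inequality, $Z_\chi-\mathbb E_\epsilon Z_\chi$ is conditionally sub-Gaussian with variance factor $\|\chi\|_*^2\sum_iV_i^2$.

Write $\xi=\xi^0+\sum_{s\ge1}(\xi^s-\xi^{s-1})$, where $\xi^s$ is a nearest point of an $\eta2^{-s}$-net. The $s$th increment has norm at most $3\eta2^{-s}$ and takes at most $\exp(2^{s+1}M_\eta)$ values. The sub-Gaussian maximal inequality gives
$$\mathbb E\sup_F\sum_i\epsilon_iF(O_i)\le\frac{b\,\mathbb EG}h+\sum_{s\ge1}3\eta2^{-s}\Big(\frac{\mathbb EG}h+(2^{s+2}nM_\eta)^{1/2}\Big)\le C\sigma\sqrt{nt'}.$$
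By symmetrization, $Z=\sup_F(P_n-\bar P)F$ satisfies $\mathbb EZ\le C\sigma\sqrt{t'/n}$.

*Step 3: concentration.* We use Talagrand's inequality for independent observations (Klein and Rio [16, Theorem 1.1]). For a separable class with $|F|\le2B$ and $\bar PF^2\le C\sigma^2$, it gives
$$Z\le2\,\mathbb EZ+C\sigma\sqrt{t'/n}+Ct'/n$$
with probability at least $1-e^{-t'}$. With the same probability, Bernstein's inequality gives
$$(P_n-\bar P)\xi^0_{\theta^0}\le\big(2t'\,\bar P(\xi^0_{\theta^0})^2/n\big)^{1/2}+Ct'/n.$$
Within the cell, $\bar P(\xi^0_{\theta^0})^2\le2\bar P\xi_\theta^2+C\sigma^2$. A union bound over the cells and the arithmetic–geometric mean inequality finish the proof. □

*Proof of Lemma 4.2.* Fix $\beta'$, $j$ and $R$, and write $h=h_j$. The true parameter $p$ belongs to $\mathcal P(\beta',2L)$. For $o=(x,y)$ put $N_k(o)=\psi_{jk}(y)-c_k^p(x)$. To each link $\tilde g$ from $\mathcal P(\beta',2L)$ we associate
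$$\xi(u,o)=\sum_kw_k^p(x)\,N_k(o)\,w_k^{\tilde g}(u)\big(c_k^{\tilde g}(u)-c_k^p(x)\big),$$
$$\xi'(u,o)=-\sum_kw_k^p(x)\,w_k^{\tilde g}(u)\big(c_k^{\tilde g}(u)-c_k^p(x)\big)^2.$$
For $q=(\tilde\theta,\tilde g)$, expanding the squares in (2.2) gives
$$D_{jR}(p,q)=2P_n\xi_{\tilde\theta}-P_nQ_{jR}(p,q),\qquad\xi'_{\tilde\theta}=-Q_{jR}(p,q).\tag{6.3}$$
We verify the assumptions of Lemma 6.1 for both classes.

*Norms.* For the first class take $V=c\sum_kw_k^p|N_k|$. The sum has boundedly many nonzero terms, and $\mathbb E[N_k^2\mid X]\le L$. For small $c$, we therefore have $\mathbb E[V^2\mid X]\le1$ and $V\le Ch^{-1/2}$. For the second class take $V=1$. The weights $w_k^{\tilde g}$ are $h^{-1}$-Lipschitz. By (6.2), both classes have norm at most $b=Ch^{\beta'+1/2}$, and $bV\le C$.

*Entropy.* By (6.1), the integer sequence $(z_l)_{|l|\le R/h}$ has bounded increments, and $|z_0|\le1/h$. There are at most $\exp(CR/h)$ such sequences. Once the sequence is fixed, $\xi$ and $\xi'$ depend on $\tilde g$ only through the restrictions of $c_k^{\tilde g}$ to $[(l-1)h,(l+1)h]$, for $|l|\le R/h$ and $k\in I_l$. There are at most $CR/h$ of these restrictions.

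After the rescaling (6.2), each restriction lies in a $\beta'$-Hölder ball on an interval of length $2$. For $\eta'\le1$, this ball has $\eta'$-entropy at most $C\eta'^{-1/(\beta'-1)}$ in the $C^1$ norm. This is the Kolmogorov–Tikhomirov bound [25, Theorem 2.7.1] applied to the derivative. Changing all the rescaled restrictions by at most $\eta'$ in $C^1$ changes $\xi$ and $\xi'$ by at most $Cb\eta'$ in $\|\cdot\|_*$. The entropy condition thus holds with $M=CR/h$ and $\nu=1/(\beta'-1)$.

*Parameters.* Take $t=3\log n$ and $\eta=b\,(nh^{2\beta'+2})^{-(\beta'-1)/(2\beta'-1)}$. Since $j\le J(\beta')$, we have $\eta\le b$ and $(nh^3)^{1/(2\beta'-1)}\ge n^{1/(2\beta'+2)}\ge c\log n$. It follows that
$$\eta^2+\frac{M_\eta+t}n\le\frac{CR\,(nh^3)^{1/(2\beta'-1)}}n.$$
Also $(b\delta/h)^2=Ch^{2\beta'-1}\delta^2$. With a nearly optimal $\delta$, the remainder in Lemma 6.1 is at most $C\widehat\tau_{jR}(\beta')$ when $\bar\Sigma=\widehat\Sigma$, and at most $C\tau_{jR}(\beta')$ when $\bar\Sigma=\Sigma$.

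*Conclusion.* Apply Lemma 6.1 to the first class conditionally on $X_1,\dots,X_n$. Then $\bar\Sigma=\widehat\Sigma$ and $\bar P\xi_{\tilde\theta}=0$. The wavelets are orthonormal and the true conditional density is at most $L$, so $\bar P\xi_{\tilde\theta}^2\le L\,P_nQ_{jR}(p,q)$. With $\varrho=1/(4L)$, (6.3) yields (4.4).

Apply the lemma to the second class without conditioning. Since $PQ_{jR}^2\le C\,PQ_{jR}$, a small $\varrho$ yields (4.5).

There are at most $Cn\log^2n$ triples $(\beta',j,R)$, and each fails with probability at most $4n^{-3}$. □

*Proof of Lemma 4.3.* The perturbation $g_f-g_0$ vanishes for $y\notin S$ and integrates to zero in $y$. Its derivatives of order $s\le\lceil\bar\beta\rceil$ are $O(\varepsilon h^{\beta-s})$. It therefore satisfies the bounds in (H1) with a constant $O(\varepsilon)$. For small $\varepsilon$ we have $g_f\ge1/12$ and $\partial_y^2g_f\le-1/6$ on $\mathbb R\times S$. In particular, (H1) holds for $L\ge L_0(\bar\beta)$.

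For $|y|\le h/2$,
$$\partial_yg_f(u,y)=-y/3+\varepsilon h^{\beta-1}f(u/h).$$
This vanishes at $3\varepsilon h^{\beta-1}f(u/h)$, which lies in $[-h/2,h/2]$ when $\varepsilon\le1/6$. Strong concavity shows that this point is the mode and that (H2) holds with $\kappa=1/12$. Bounding the Kullback–Leibler divergence of one observation by its chi-square divergence gives (4.6). □

*Proof of Lemma 4.4.* We use Assouad's method [24]. Let $h=n^{-1/(2\beta+2)}$. Take a smooth $\vartheta:\mathbb R\to[0,1]$, supported in $(-1/2,1/2)$ and equal to $1$ on $[-1/4,1/4]$. Choose $s\in\{0,1/2\}$ so that $\langle e_1,X\rangle/h-s$ is within $1/4$ of an integer with probability at least $1/2$.

Use $\theta=e_1$ and the link $g_f$ with $f=\sum_{l\in\mathbb Z}\omega_l\vartheta(\cdot-s-l)$, where the $\omega_l$ are independent uniform signs. By (4.6) and (H5)(ii), reversing one sign gives a divergence $O(\varepsilon^2nh^{2\beta+2})=O(\varepsilon^2)$. For small $\varepsilon$, every test of $\omega_l$ therefore errs with probability at least $1/4$.

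If $\langle e_1,x\rangle/h-s$ is within $1/4$ of $l$, the mode at $x$ is $3\varepsilon h^{\beta-1}\omega_l$. Hence every estimator has error at least $3\varepsilon h^{\beta-1}$ with average probability at least $1/8$. □

## 7. Conclusion and Perspectives

For the conditional mode under (H1) and (H2), an unknown functional index can cost more than either the univariate theory or the functional linear theory predicts. Under (H5), with eigenvalues of order $l^{-a}$ and $\beta<2+3a/2$, the rate is that of a covariate of dimension $\max\{1,2/a\}$. Brownian motion marks the boundary of full dimension reduction.

The lower bounds are uniform statements. Their least favorable links change with $n$, and in the new regime they depend only weakly on the index. They do not exclude a limit law at the known-index rate for one fixed, well-identified link.

Several questions remain open. We have not decided whether a logarithm is needed in the critical case. Our estimator uses the constants $L$, $\kappa$ and $\bar\beta$, and we do not claim that it can be computed efficiently. Modes that are flatter than quadratic, and dependent or censored observations, are not covered.
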